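\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[2]{\big\langle #1\big\rangle_{#2}}
\newcommand{\hth}{\hat{\theta}_n}
\newcommand{\hxi}{\hat{\xi}_{n,\alpha}}
\newcommand{\hmu}{\hat{\mu}_{n,\alpha}}
\newcommand{\op}{o_{p^*}}
\newcommand{\Op}{O_{p^*}}
\newcommand{\pto}{\overset{p^*}{\to}}
\newcommand{\dto}{\overset{d^*}{\to}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

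\title{A Short Proof of Bootstrap Consistency\\ for Conditional Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of \citet{HT} that the fixed-design residual bootstrap is consistent for the two-step estimator of conditional Expected Shortfall. The existing proof builds on the bootstrap limit theory for Value-at-Risk and on an expansion of the residual empirical process. Both are replaced by a pointwise two-sided inequality, which requires only consistency of the bootstrap quantile. No earlier bootstrap result is invoked. The convergence is obtained almost surely rather than in probability, and the monotonicity assumption on the volatility function is not needed.
\end{abstract}

\section{Introduction}

Expected Shortfall (ES) measures the average loss beyond the Value-at-Risk (VaR). In a volatility model, the ES of the next return given the past equals the volatility times the ES of the innovations. Both factors have to be estimated, and the bootstrap is a common way to assess the resulting error.

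\citet{GS} and \citet{FZ} study two-step estimators, which fit the volatility by quasi-maximum likelihood (QML) and then evaluate the risk measure on the residuals. \citet{CG} attach bootstrap intervals to such estimates. The fixed-design bootstrap is validated by \citet{CPR} for ARCH parameters, by \citet{BHS} for the conditional VaR, and by \citet[Theorem 3]{HT} for the conditional ES. The proof of the last result is the only one we know of. Its hard part is a remainder caused by observations that enter or leave the tail when the parameters are re-estimated. Following \citet{Chen}, Heinemann and Telg split this remainder at a shrinking threshold. To bound the pieces they take from \citet{BHS} an expansion of the residual empirical process and the asymptotic normality of the bootstrap quantile, which is the main theorem of that paper. They also import its theory of the bootstrap QML estimator.

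In this paper we show that the detour through the VaR is unnecessary. By inspection of signs, the remainder lies between two simple sums; see \eqref{eq:key}. The lower one is handled by the Cauchy--Schwarz inequality and the upper one by the variance of a binomial variable. The sign argument is the one by which \citet[Propositions 5.1 and A.1]{AT} obtain the extremal property and the subadditivity of ES. That the ES needs less regularity than the quantile is known for independent observations \citep{ZH}. Closest to our inequality is \citet[Corollary 2.1]{WZ}, where the linearization error of an integrated quantile is bounded by the quantile error times the error in the distribution function. A direct use of that bound would still call for a rate for the empirical distribution of the bootstrap \emph{residuals}. We avoid this by comparing each bootstrap residual with the bootstrap \emph{innovation} from which it arose, since the latter are conditionally independent.

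Apart from textbook probability, the only result we quote is the strong consistency of the QML estimator in the original sample. We also treat ties among the residuals, which the existing proof leaves aside.

Sections \ref{sec:model} and \ref{sec:est} fix the model, the estimator and the assumptions. Section \ref{sec:boot} describes the bootstrap and derives the theorem, and Section \ref{sec:concl} closes with a summary. The supporting lemmas are proved in the Appendix.

\section{Model}\label{sec:model}

The setting is that of \citet{HT}. Returns follow
\begin{equation}\label{eq:model}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t=\sigma_t(\theta_0),\qquad
\sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots;\theta),\qquad t\in\mathbb{Z},
\end{equation}
where $\sigma:\R^\infty\times\Theta\to(0,\infty)$ is measurable, $\theta_0\in\Theta\subset\R^r$, and the $\eta_t$ are i.i.d.\ with distribution function $F$. Fix $\alpha\in(0,1)$ and put
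\[
\xi_\alpha=F^{-1}(\alpha)=\inf\{x:F(x)\ge\alpha\},\qquad
\mu_\alpha=-\EE[\eta_t\mid\eta_t<\xi_\alpha].
\]
Let $\mathcal{F}_t$ be generated by the returns up to time $t$. The ES of $\epsilon_{n+1}$ given $\mathcal{F}_n$ is then $\mu_\alpha\sigma_{n+1}(\theta_0)$, so the parameter of interest is $(\theta_0,\mu_\alpha)$.

\section{Estimation}\label{sec:est}

Only $\epsilon_1,\dots,\epsilon_n$ are observed. Let $\tilde\sigma_t(\theta)$ be $\sigma_t(\theta)$ computed with starting values in place of $\epsilon_0,\epsilon_{-1},\dots$ The first-step estimator $\hth$ is a measurable maximizer over $\Theta$ of
\begin{equation}\label{eq:L}
\tilde L_n(\theta)=-\frac1n\sum_{t=1}^n\bigg(\frac{\epsilon_t^2}{2\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t(\theta)\bigg).
\end{equation}
Denote by $\hat F_n$ the empirical distribution function (edf) of the residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hth)$. With the convention $0/0=0$, the second step is
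\begin{equation}\label{eq:mu}
\hxi=\hat F_n^{-1}(\alpha),\qquad
N_n=\sum_{t=1}^n\ind{\hat\eta_t<\hxi},\qquad
\hmu=-\frac1{N_n}\sum_{t=1}^n\hat\eta_t\ind{\hat\eta_t<\hxi}.
\end{equation}

We write $\nabla$ for differentiation in $\theta$ and set $D_t(\theta)=\nabla\sigma_t(\theta)/\sigma_t(\theta)$, $H_t(\theta)=\nabla^2\sigma_t(\theta)/\sigma_t(\theta)$, $D_t=D_t(\theta_0)$ and $H_t=H_t(\theta_0)$. The functions $\tilde D_t(\theta)$ and $\tilde H_t(\theta)$ are formed from $\tilde\sigma_t(\theta)$ in the same way. The hypotheses of \citet[Theorem 3]{HT}, in their numbering, are as follows.

\begin{assumption}\label{a1}
$\Theta$ is compact.
\end{assumption}

\begin{assumption}\label{a2}
The process $\{\epsilon_t\}$ in \eqref{eq:model} is strictly stationary and ergodic.
\end{assumption}

\begin{assumption}\label{a3}
The function $\sigma$ is continuous in $\theta$. There are $\underline\omega,s>0$ such that $\EE[\sigma_t^s]<\infty$ and, almost surely (a.s.), $\sigma_t(\theta)>\underline\omega$ on $\Theta$. If $\sigma_t(\theta)=\sigma_t$ a.s., then $\theta=\theta_0$.
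\end{assumption}

\begin{assumption}\label{a4}
The function $\sigma$ is twice continuously differentiable in $\theta$, and
$\sup_{\theta\in\Theta}\|\nabla^j\tilde\sigma_t(\theta)-\nabla^j\sigma_t(\theta)\|\le C_1\rho^t$ for $j=0,1,2$. Here $\rho\in(0,1)$, and $C_1$ is $\mathcal{F}_0$-measurable with a finite moment of some positive order.
\end{assumption}

\begin{assumption}\label{a5}
The innovation $\eta_t$ is independent of $\mathcal{F}_{t-1}$, with $\EE[\eta_t^2]=1$ and $\kappa=\EE[\eta_t^4]<\infty$. It has a density $f$ that is continuous and positive near $\xi_\alpha<0$.
\end{assumption}

\begin{assumption}\label{a6}
$\theta_0$ is an interior point of $\Theta$.
\end{assumption}

\begin{assumption}\label{a7}
If $\lambda\in\R^r$ and $\lambda'D_t=0$ a.s., then $\lambda=0$.
\end{assumption}

\begin{assumption}\label{a8}
The function $\sigma$ is nondecreasing in $\theta$ for the componentwise order.
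\end{assumption}

\begin{assumption}\label{a9}
For some neighborhood $\V$ of $\theta_0$, the suprema over $\theta\in\V$ of $(\sigma_t/\sigma_t(\theta))^{\pm12}$, $\|D_t(\theta)\|^{12}$ and $\|H_t(\theta)\|^6$ are integrable.
\end{assumption}

\begin{assumption}\label{a10}
For $\lambda>0$ one has $\lambda\sigma(\,\cdot\,;\theta)=\sigma(\,\cdot\,;g(\theta,\lambda))$, with $g$ differentiable in $\lambda$.\footnote{As usual, $g(\theta,1)=\theta$ is understood. \citet{HT} use the assumption in this way when they conclude that the residuals have unit mean square.}
\end{assumption}

We never use Assumption \ref{a8}. All the others are in force from now on, and $\V$ is taken to be a closed ball around $\theta_0$ in the interior of $\Theta$. They contain the conditions of the following result.

\begin{theorem}[Strong consistency; {\citealp[Theorem 1]{FZ}}]\label{thm:FZ}
$\hth\to\theta_0$ almost surely.
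\end{theorem}

Put $\Omega=\EE[D_t]$ and $J=\EE[D_tD_t']$, which is invertible by Assumption \ref{a7}. With $x^+=\max\{x,0\}$, let
\[
\sigma_\alpha^2=\alpha^{-2}\Var\big[(\xi_\alpha-\eta_t)^+\big],\qquad
x_\alpha=\alpha^{-1}\Cov\big[\eta_t^2,(\xi_\alpha-\eta_t)^+\big].
\]
The asymptotic covariance matrix that the bootstrap has to reproduce is
\[
\Gamma_\alpha=\begin{pmatrix}\frac{\kappa-1}4J^{-1}&\varphi_\alpha J^{-1}\Omega\\ \varphi_\alpha\Omega'J^{-1}&\nu_\alpha\end{pmatrix},\qquad
\begin{aligned}
\varphi_\alpha&=\tfrac12x_\alpha-\tfrac{\kappa-1}4\mu_\alpha,\\
\nu_\alpha&=\sigma_\alpha^2-x_\alpha\mu_\alpha+\tfrac{\kappa-1}4\mu_\alpha^2.
\end{aligned}
\]

\section{Bootstrap}\label{sec:boot}

\subsection{Fixed-Design Residual Bootstrap}

\begin{algorithm}[\citealp{HT}]\mbox{}
\begin{enumerate}
\item Draw $\eta_1^*,\dots,\eta_n^*$ independently from $\hat F_n$ and set $\epsilon_t^*=\tilde\sigma_t(\hth)\eta_t^*$.
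\item Let $L_n^*$ be \eqref{eq:L} with $\epsilon_t^{*2}$ in the numerator, the functions $\tilde\sigma_t(\cdot)$ being unchanged. Let $\hth^*$ maximize $L_n^*$ over $\Theta$.
\item Apply \eqref{eq:mu} to $\hat\eta_t^*=\epsilon_t^*/\tilde\sigma_t(\hth^*)$, $t=1,\dots,n$, to obtain $\hxi^*$, $N_n^*$ and $\hmu^*$.
\end{enumerate}
\end{algorithm}

\subsection{Bootstrap Consistency}\label{sec:cons}

Here and in the Appendix we fix a realization of the data outside a null set. This is legitimate because only countably many almost sure statements are used. Probability and expectation given the data are written $\PP^*$ and $\EE^*$, and the symbols $\pto$, $\dto$, $\op$ and $\Op$ refer to $\PP^*$ along the fixed realization. For numbers, vectors or matrices $x_1,\dots,x_n$, possibly depending on $n$, we use the norms
\[
\av{x_t}{p}=\bigg(\frac1n\sum_{t=1}^n\|x_t\|^p\bigg)^{1/p}.
\]

Let $h_n^*=\sqrt n(\hth^*-\hth)$ and
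\[
S_n^*=\frac1{\sqrt n}\sum_{t=1}^nD_t(\eta_t^{*2}-1),\qquad
T_n^*=\frac1{\alpha\sqrt n}\sum_{t=1}^n\Big((\hxi-\eta_t^*)^+-\EE^*\big[(\hxi-\eta_t^*)^+\big]\Big).
\]
These sums of independent terms are jointly asymptotically normal (Lemma \ref{lem:draws}). A first-order Taylor expansion (Lemma \ref{lem:qml}) gives
\begin{equation}\label{eq:first}
h_n^*=\tfrac12J^{-1}S_n^*+\op(1),\qquad
\av{\sqrt n(\hat\eta_t^*-\eta_t^*)+\eta_t^*D_t'h_n^*}{2}=\op(1).
\end{equation}
In particular $\sqrt n\,\av{\hat\eta_t^*-\eta_t^*}{2}=\Op(1)$. Ties are rare (Lemma \ref{lem:ties}), so that
\begin{equation}\label{eq:count}
N_n=\alpha n+o(\sqrt n),\qquad N_n^*=\alpha n+\op(\sqrt n).
\end{equation}

We turn to the ES. Write $\hat\chi_t=\ind{\hat\eta_t^*<\hxi^*}$ and $\chi_t=\ind{\eta_t^*<\hxi}$. By definition,
\begin{equation}\label{eq:def}
N_n^*(\hmu^*+\hxi)=\sum_{t=1}^n(\hxi-\hat\eta_t^*)\hat\chi_t,\qquad
N_n(\hmu+\hxi)=n\,\EE^*\big[(\hxi-\eta_t^*)^+\big].
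\end{equation}
Subtracting, we obtain a variant of the decomposition of \citet{HT}:
\begin{equation}\label{eq:dec}
\frac{N_n^*}{n}\sqrt n(\hmu^*-\hmu)=\alpha T_n^*-A_n^*-B_n^*-C_n^*,
\end{equation}
where $B_n^*=(\hmu+\hxi)(N_n^*-N_n)/\sqrt n$ and
\[
A_n^*=\frac1{\sqrt n}\sum_{t=1}^n(\hat\eta_t^*-\hxi)(\hat\chi_t-\chi_t),\qquad
C_n^*=\frac1{\sqrt n}\sum_{t=1}^n(\hat\eta_t^*-\eta_t^*)\chi_t.
\]
The factor $\hmu+\hxi$ is bounded by \eqref{eq:count}, \eqref{eq:def} and Lemma \ref{lem:draws}(i), so $B_n^*=\op(1)$. From \eqref{eq:first} and the law of large numbers in Lemma \ref{lem:draws}(iii),
\[
C_n^*=-\frac1n\sum_{t=1}^n\eta_t^*\chi_tD_t'h_n^*+\op(1)=\alpha\mu_\alpha\Omega'h_n^*+\op(1).
\]

The term $A_n^*$ is the remainder discussed in the Introduction. If $\hat\chi_t-\chi_t=1$, then $\eta_t^*\ge\hxi$ and $\hat\eta_t^*<\hxi^*$. If $\hat\chi_t-\chi_t=-1$, then $\eta_t^*<\hxi$ and $\hat\eta_t^*\ge\hxi^*$. Hence, for every $t$,
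\begin{equation}\label{eq:key}
(\hat\eta_t^*-\eta_t^*)(\hat\chi_t-\chi_t)\;\le\;(\hat\eta_t^*-\hxi)(\hat\chi_t-\chi_t)\;\le\;(\hxi^*-\hxi)(\hat\chi_t-\chi_t).
\end{equation}
Summing over $t$ and using the Cauchy--Schwarz inequality on the left, we get
\[
-\sqrt n\,\av{\hat\eta_t^*-\eta_t^*}{2}\cdot\av{\hat\chi_t-\chi_t}{1}^{1/2}
\;\le\;A_n^*\;\le\;
\frac{N_n^*-\sum_{t=1}^n\chi_t}{\sqrt n}\cdot(\hxi^*-\hxi).
\]
On each side the first factor is $\Op(1)$. On the left this was noted after \eqref{eq:first}. On the right it follows from \eqref{eq:count}, since $\sum_t\chi_t$ is binomial with $n$ trials and mean $N_n$. On each side the second factor is $\op(1)$, by Lemma \ref{lem:edf} with $x_t=\eta_t^*$, $y_t=\hat\eta_t^*$ and $u_n=\hxi$; its hypotheses hold by \eqref{eq:first} and Lemma \ref{lem:draws}. Thus $A_n^*=\op(1)$.

Since $N_n^*/n\pto\alpha$, equation \eqref{eq:dec} becomes $\sqrt n(\hmu^*-\hmu)=T_n^*-\mu_\alpha\Omega'h_n^*+\op(1)$. By \eqref{eq:first} and Lemma \ref{lem:draws}(iv),
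\[
\begin{pmatrix}h_n^*\\T_n^*\end{pmatrix}\dto
N\left(0,\begin{pmatrix}\frac{\kappa-1}4J^{-1}&\frac12x_\alpha J^{-1}\Omega\\ \frac12x_\alpha\Omega'J^{-1}&\sigma_\alpha^2\end{pmatrix}\right).
\]
In the limit, therefore, $T_n^*-\mu_\alpha\Omega'h_n^*$ has covariance $\varphi_\alpha J^{-1}\Omega$ with $h_n^*$, and its variance is $\sigma_\alpha^2+\big(\frac{\kappa-1}4\mu_\alpha^2-x_\alpha\mu_\alpha\big)\Omega'J^{-1}\Omega$. This equals $\nu_\alpha$ by Lemma \ref{lem:draws}(ii). We have proved the following theorem.

\begin{theorem}[Bootstrap consistency]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a7}, \ref{a9} and \ref{a10},
\[
\begin{pmatrix}\sqrt n(\hth^*-\hth)\\ \sqrt n(\hmu^*-\hmu)\end{pmatrix}\dto N(0,\Gamma_\alpha)
\qquad\text{almost surely.}
\]
\end{theorem}

Theorem 3 of \citet{HT} asserts this convergence in probability under Assumptions \ref{a1}--\ref{a10}, and is thus contained in Theorem \ref{thm:main}.

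\section{Conclusion}\label{sec:concl}

The fixed-design bootstrap for the conditional ES can be justified without the corresponding theory for the VaR. Because of \eqref{eq:key}, neither a rate for the bootstrap quantile nor an expansion of the residual edf is required. What remains is a Taylor expansion, the Lindeberg theorem and a crude bound on the number of ties. The argument gives almost sure convergence and makes no use of monotonicity in $\theta$. It does rely on the volatilities being held fixed in the bootstrap, so the recursive design is not covered.

\appendix
\section{Appendix}
\subsection{Auxiliary Results and Proofs}

If $\{M_t\}$ is stationary and ergodic with $\EE\|M_t\|^p<\infty$, then by the ergodic theorem $\av{M_t}{p}^p\to\EE\|M_t\|^p$, and consequently $\max_{t\le n}\|M_t\|=o(n^{1/p})$. The first lemma uses this to remove the starting values and the estimated parameter from all local averages at once.

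\begin{lemma}\label{lem:plug}
Let $(G_t(\theta),p)$ be one of the pairs
\[
\Big(\frac{\sigma_t(\theta)}{\sigma_t},12\Big),\quad
\Big(\frac{\sigma_t}{\sigma_t(\theta)},12\Big),\quad
\big(D_t(\theta),12\big),\quad
\big(H_t(\theta),6\big),\quad
\Big(\frac{\epsilon_t}{\sigma_t(\theta)},4\Big).
\]
Form $\tilde G_t(\theta)$ by replacing $\sigma_t(\theta)$, but not $\sigma_t$, by $\tilde\sigma_t(\theta)$. Then
\begin{enumerate}
\item[(i)] $\max_{t\le n}\sup_{\theta\in\V}\big(\|G_t(\theta)\|+\|\tilde G_t(\theta)\|\big)=o(n^{1/p})$;
\item[(ii)] $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\|\theta-\theta_0\|\le\delta}\av{\tilde G_t(\theta)-G_t(\theta_0)}{p}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $M_t=1+\sup_\V\|G_t(\theta)\|$ has a finite $p$th moment by Assumption \ref{a9}; for the last pair use also that $\eta_t$ is independent of $\mathcal{F}_{t-1}$. By Assumptions \ref{a3} and \ref{a4}, $\tilde\sigma_t(\theta)/\sigma_t(\theta)=1+O(\rho^t)$ uniformly on $\Theta$, and
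\begin{equation}\label{eq:init}
\sup_{\theta\in\V}\|\tilde G_t(\theta)-G_t(\theta)\|=O(\rho^tM_t)\to0\qquad(t\to\infty).
\end{equation}
This gives (i) and allows us to drop the tilde in (ii). For $\delta=1/k$ with $k$ a large integer, the ergodic theorem bounds the $p$th power of the upper limit by $\EE\sup_{\|\theta-\theta_0\|\le1/k}\|G_t(\theta)-G_t(\theta_0)\|^p$. This tends to zero as $k\to\infty$ by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:edf}
Let $x_t,y_t$ $(t\le n)$ be real arrays such that the edf of the $x_t$ converges pointwise to $F$ and $\av{y_t-x_t}{1}\to0$. Then the edf of the $y_t$ converges pointwise to $F$, its $\alpha$-quantile $v_n$ tends to $\xi_\alpha$, and $\av{\ind{y_t<v_n}-\ind{x_t<u_n}}{1}\to0$ whenever $u_n\to\xi_\alpha$. The same holds with all limits taken in probability.
\end{lemma}

\begin{proof}
Let $|u-z|<\delta$ and $|v-z|<\delta$. The indicators of $y_t<v$ and $x_t<u$ can differ only if $|x_t-z|<2\delta$ or $|y_t-x_t|>\delta$. Hence
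\[
\av{\ind{y_t<v}-\ind{x_t<u}}{1}\le F(z+2\delta)-F(z-2\delta)+o(1)+\delta^{-1}\av{y_t-x_t}{1}.
\]
As $F$ is continuous and $\delta$ is arbitrary, the choice $u=v=z$ gives the first claim. The second follows because $F(\xi_\alpha-\delta)<\alpha<F(\xi_\alpha+\delta)$ for all $\delta>0$. For the third take $(u,v,z)=(u_n,v_n,\xi_\alpha)$.
\end{proof}

The next lemma uses the familiar fact that weak convergence together with convergence of moments suffices for bootstrapping sums \citep{BF}.

\begin{lemma}\label{lem:draws}\mbox{}
\begin{enumerate}
\item[(i)] $\hxi\to\xi_\alpha$, $\EE^*[\eta_t^{*4}]\to\kappa$, and the edf of the $\eta_t^*$ converges pointwise to $F$ in $\PP^*$-probability.
\item[(ii)] $\EE^*[\eta_t^{*2}]=1$ for large $n$, and $\Omega'J^{-1}\Omega=1$.
\item[(iii)] If the weights $c_t$ are nonrandom under $\PP^*$, with $\av{c_t}{2}=O(1)$ and $\frac1n\sum_tc_t\to c$, then $\frac1n\sum_tc_t\eta_t^{*2}\pto c$ and $\frac1n\sum_tc_t\eta_t^*\chi_t\pto-\alpha\mu_\alpha c$.
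\item[(iv)] $\begin{pmatrix}S_n^*\\T_n^*\end{pmatrix}\dto N(0,\Sigma)$, where $\Sigma=\begin{pmatrix}(\kappa-1)J&x_\alpha\Omega\\x_\alpha\Omega'&\sigma_\alpha^2\end{pmatrix}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Theorem \ref{thm:FZ} and Lemma \ref{lem:plug}(ii) give $\av{\hat\eta_t-\eta_t}{4}\to0$. So $\EE^*[\eta_t^{*4}]=\av{\hat\eta_t}{4}^4\to\kappa$, and Lemma \ref{lem:edf} yields $\hat F_n\to F$ and $\hxi\to\xi_\alpha$. The edf of the $\eta_t^*$ has mean $\hat F_n$ and variance at most $1/n$, which proves (i). It also follows that $\eta_1^*$ converges in law to $F$ and that $\eta_1^{*4}$ is uniformly integrable in $n$. Since $F$ is continuous, the bootstrap moments used below converge to their population counterparts.

(ii) Let $\dot g(\theta)$ be the derivative of $g(\theta,\lambda)$ at $\lambda=1$. Differentiating the identity in Assumption \ref{a10} gives $\dot g(\theta)'\tilde D_t(\theta)=\dot g(\theta)'D_t(\theta)=1$ on $\V$. For large $n$ the first-order condition $\sum_t(\hat\eta_t^2-1)\tilde D_t(\hth)=0$ holds, and multiplying it by $\dot g(\hth)'$ gives the first claim. The second follows from $J\dot g(\theta_0)=\Omega$ and $\Omega'\dot g(\theta_0)=1$.

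(iii) The means converge to the stated limits and the variances are $O(1/n)$.

(iv) Let $W_t$ be the vector $(\eta_t^{*2},(\hxi-\eta_t^*)^+/\alpha)'$ minus its bootstrap mean. Given $\lambda=(\lambda_1',\lambda_2)'\in\R^{r+1}$, put $c_t=(\lambda_1'D_t,\lambda_2)'$. By (ii), $\lambda_1'S_n^*+\lambda_2T_n^*=n^{-1/2}\sum_tc_t'W_t$ for large $n$. The variance of this sum tends to $\lambda'\Sigma\lambda$. For $\varepsilon>0$ its Lindeberg sum is at most
\[
\av{c_t}{2}^2\;\EE^*\Big[\|W_1\|^2\,\ind{\|W_1\|\max_{t\le n}\|c_t\|>\varepsilon\sqrt n}\Big].
\]
This tends to zero, because $\max_{t\le n}\|c_t\|=o(\sqrt n)$ and $\|W_1\|^2$ is uniformly integrable. The Lindeberg theorem and the Cram\'er--Wold device give (iv).
\end{proof}

\begin{lemma}\label{lem:qml}
The expansions \eqref{eq:first} hold.
\end{lemma}

\begin{proof}
\emph{Step 1: $\hth^*\pto\theta_0$.} We use the compactness argument of \citet{Wald}. Put
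\[
v_t(\theta)=\frac{\sigma_t^2}{\sigma_t^2(\theta)},\qquad
\tilde v_t(\theta)=\frac{\sigma_t^2}{\tilde\sigma_t^2(\theta)},\qquad
w_t=\frac{1}{\tilde v_t(\hth)},\qquad
\gamma_t=\sup_{\theta\in\Theta}\Big|\log\frac{\tilde v_t(\theta)}{v_t(\theta)}\Big|.
\]
By Lemma \ref{lem:plug} and its proof, $\av{w_t-1}{2}\to0$ and $\gamma_t\to0$. The estimator $\hth^*$ minimizes
\[
Q_n(\theta)=-2L_n^*(\theta)-\frac1n\sum_{t=1}^n\log\sigma_t^2
=\frac1n\sum_{t=1}^n\big(\eta_t^{*2}w_t\tilde v_t(\theta)-\log\tilde v_t(\theta)\big),
\]
and $Q_n(\hth)\le1+\op(1)$ because $\log w_t\le w_t-1$.

Fix $\theta_1\in\Theta\setminus\{\theta_0\}$ and an integer $k\ge1$. Let $U=\{\theta\in\Theta:\|\theta-\theta_1\|<1/k\}$ and
\[
\underline v_t=\min\{k,\inf\nolimits_Uv_t\},\qquad \overline v_t=\max\{1/k,\sup\nolimits_Uv_t\}.
\]
The variable $\underline v_t-\log\overline v_t$ is integrable, since $1/k\le\overline v_t\le\sigma_t^2/\underline\omega^2$. As $k\to\infty$ it increases to $v_t(\theta_1)-\log v_t(\theta_1)$. The mean of this limit exceeds $1$ by Assumption \ref{a3}, because $x-\log x>1$ for $x\ne1$. So we can fix $k$ such that $m=\EE[\underline v_t-\log\overline v_t]>1$. Lemma \ref{lem:draws}(iii) and the ergodic theorem then give
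\[
\inf_UQ_n\ge\frac1n\sum_{t=1}^n\big(\eta_t^{*2}w_te^{-\gamma_t}\underline v_t-\log\overline v_t-\gamma_t\big)\pto m>1.
\]
For each integer $j\geq 1$, finitely many such sets $U$, not depending on the data, cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge1/j\}$. With probability tending to one, none of them contains $\hth^*$.

\emph{Step 2: expansion.} Let
\[
e_t(\theta)=\frac{\epsilon_t^*}{\tilde\sigma_t(\theta)}
=\eta_t^*\cdot\frac{\tilde\sigma_t(\hth)}{\sigma_t}\cdot\frac{\sigma_t}{\tilde\sigma_t(\theta)},
\]
so that $e_t(\hth)=\eta_t^*$ and $e_t(\hth^*)=\hat\eta_t^*$. Suppressing $\theta$, we have $\nabla L_n^*=\frac1n\sum_t(e_t^2-1)\tilde D_t$ and
\begin{equation}\label{eq:deriv}
\nabla e_t=-e_t\tilde D_t,\qquad
\nabla^2L_n^*=\frac1n\sum_{t=1}^n\big((e_t^2-1)\tilde H_t-(3e_t^2-1)\tilde D_t\tilde D_t'\big).
\end{equation}
Let $\theta$ range over the segment from $\hth$ to $\hth^*$, which lies in $\V$ with probability tending to one. In \eqref{eq:deriv} replace, one factor at a time, the two ratios in $e_t$ by $1$, $\tilde D_t$ by $D_t$, and $\tilde H_t$ by $H_t$. By Step 1 and Lemma \ref{lem:plug}(ii), each of these factors is $\Op(1)$ and changes by $\op(1)$ in its norm $\av{\cdot}{p}$, uniformly in $\theta$. Moreover $\av{\eta_t^*}{4}=\Op(1)$. H\"older's inequality, with
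\[
\tfrac14+\tfrac3{12}=\tfrac12\qquad\text{and}\qquad
\tfrac24+\tfrac4{12}+\tfrac16=\tfrac24+\tfrac6{12}=1,
\]
therefore shows that, uniformly on the segment,
\begin{gather}
\av{\nabla e_t(\theta)+\eta_t^*D_t}{2}=\op(1),\label{eq:grad}\\
\nabla^2L_n^*(\theta)=\frac1n\sum_{t=1}^n\big((\eta_t^{*2}-1)H_t-(3\eta_t^{*2}-1)D_tD_t'\big)+\op(1)=-2J+\op(1).\label{eq:hess}
\end{gather}
The last equality follows from Lemma \ref{lem:draws}(iii). Next,
\[
\sqrt n\nabla L_n^*(\hth)-S_n^*=\frac1{\sqrt n}\sum_{t=1}^n(\eta_t^{*2}-1)\big(\tilde D_t(\hth)-D_t\big)=\op(1),
\]
since for large $n$ the summands are centered, so that the second moment is at most $\EE^*[\eta_t^{*4}]\av{\tilde D_t(\hth)-D_t}{2}^2\to0$. With probability tending to one $\nabla L_n^*(\hth^*)=0$, and integrating \eqref{eq:hess} along the segment gives $(2J+\op(1))h_n^*=S_n^*+\op(1)$. As $S_n^*=\Op(1)$, this is the first expansion. Integrating \eqref{eq:grad} along the segment gives the second.
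\end{proof}

\subsection{Ties among the Residuals}

It remains to prove \eqref{eq:count}. \citet{HT} take $N_n^*$ to be $\lfloor\alpha n\rfloor+1$, so this subsection has no counterpart in their proof. With the strict inequality in \eqref{eq:mu}, what holds by construction is
\begin{equation}\label{eq:tie}
0<\alpha n-N_n\le\#\{t:\hat\eta_t=\hxi\},\qquad
0<\alpha n-N_n^*\le\#\{t:\hat\eta_t^*=\hxi^*\}.
\end{equation}
Without ties, \eqref{eq:count} is immediate. Bootstrap residuals can tie, however, for instance when the volatility is constant. One union bound covers both samples.

\begin{lemma}\label{lem:net}
Fix a compact interval $I$, a bounded set $\Lambda\subset\R^d$ and $C>0$. For $t=1,\dots,n$ and a filtration $\{\mathcal{G}_t\}$, let $X_t$ be $\mathcal{G}_t$-measurable and independent of $\mathcal{G}_{t-1}$, and let $\psi_t(z)$, $z\in\Lambda$, be $\mathcal{G}_{t-1}$-measurable. Suppose $\PP[X_t\in K]\le Cn^{-2/3}$ for every interval $K\subset I$ of length at most $1/n$. Then, outside an event of probability $O(n^{-2})$, the following holds: if all $\psi_t$ are $n$-Lipschitz, then
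\[
\#\{t:X_t\in I,\ |X_t-\psi_t(z)|\le1/n\}\le8Cn^{1/3}\qquad\text{for all }z\in\Lambda.
\]
\end{lemma}

\begin{proof}
Let $Z(z)$ be this count with $2/n$ in place of $1/n$. Successive conditioning gives $\EE[2^{Z(z)}]\le(1+4Cn^{-2/3})^n\le e^{4Cn^{1/3}}$, so $\PP[Z(z)>8Cn^{1/3}]\le(e/4)^{4Cn^{1/3}}$. Take the union of these events over an $n^{-2}$-net of $\Lambda$ with $O(n^{2d})$ points. Moving $z$ to the nearest point of the net changes an $n$-Lipschitz function by at most $1/n$.
\end{proof}

\begin{lemma}\label{lem:ties}
$N_n=\alpha n+O(n^{1/3})$ and $N_n^*=\alpha n+\Op(n^{1/3})$.
\end{lemma}

\begin{proof}
We first note that $\hth-\theta_0=o(n^{-1/4})$. The martingale $\sum_{t\le n}t^{-3/4}(\eta_t^2-1)D_t$ is bounded in $L^2$ and hence converges a.s. By Kronecker's lemma and \eqref{eq:init}, $\nabla\tilde L_n(\theta_0)=o(n^{-1/4})$. The derivation of \eqref{eq:hess}, with $e_t(\theta)=\eta_t\sigma_t/\tilde\sigma_t(\theta)$ and the ergodic theorem in its last step, gives $\nabla^2\tilde L_n\to-2J$ uniformly between $\theta_0$ and $\hth$. The rate now follows from $\nabla\tilde L_n(\hth)=0$.

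Let $I_j=[\xi_\alpha-j\delta,\xi_\alpha+j\delta]$, with $\delta>0$ so small that $f$ is bounded on $I_2$, and let $\Lambda=I_1\times\V$. Put $R_t(\theta)=\sigma_t(\theta)/\sigma_t$ and $R_t^*(\theta)=\tilde\sigma_t(\theta)/\tilde\sigma_t(\hth)$. By Lemma \ref{lem:plug}(i), these functions and their gradients $R_t(\theta)D_t(\theta)$ and $R_t^*(\theta)\tilde D_t(\theta)$ are $o(n^{1/4})$, uniformly in $t\le n$ and $\theta\in\V$. Hence $xR_t(\theta)$ and $xR_t^*(\theta)$ are $n$-Lipschitz in $(x,\theta)\in\Lambda$ for large $n$. Since $R_t(\theta_0)=R_t^*(\hth)=1$, the above rate and $h_n^*=\Op(1)$ also give
\begin{equation}\label{eq:R}
\max_{t\le n}|R_t(\hth)-1|\to0,\qquad \max_{t\le n}|R_t^*(\hth^*)-1|\pto0.
\end{equation}

\emph{Original sample.} Apply Lemma \ref{lem:net} with $X_t=\eta_t$, $\mathcal{G}_t=\mathcal{F}_t$, $\psi_t(x,\theta)=xR_t(\theta)$, $I=I_2$ and $C=1$. By the Borel--Cantelli lemma, its bound holds a.s.\ for all large $n$. Suppose that $x\in I_1$, $n^{1/3}<t\le n$ and $|\hat\eta_t-x|\le1/(2n)$. Since $\eta_t=\hat\eta_t\tilde\sigma_t(\hth)/\sigma_t$, it follows from \eqref{eq:R} that
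\[
|\eta_t-xR_t(\hth)|\le\frac{R_t(\hth)}{2n}+\frac{|\hat\eta_t|\,C_1\rho^t}{\underline\omega}\le\frac1n
\qquad\text{and}\qquad\eta_t\in I_2,
\]
once $n$ exceeds an index that does not depend on $x$ or $t$. Adding the indices $t\le n^{1/3}$, we obtain
\begin{equation}\label{eq:spread}
\#\{t:|\hat\eta_t-x|\le1/(2n)\}\le9n^{1/3}\qquad\text{for all }x\in I_1.
\end{equation}
With $x=\hxi$, this and \eqref{eq:tie} prove the first claim.

\emph{Bootstrap sample.} By \eqref{eq:spread}, Lemma \ref{lem:net} applies under $\PP^*$ with $X_t=\eta_t^*$, its natural filtration, $\psi_t(x,\theta)=xR_t^*(\theta)$, $I=I_1$ and $C=9$. Put $z^*=(\hxi^*,\hth^*)$. We have $z^*\pto(\xi_\alpha,\theta_0)$ by Lemmas \ref{lem:edf}--\ref{lem:qml}. So by \eqref{eq:R}, with probability tending to one, $z^*\in\Lambda$ and $\psi_t(z^*)\in I_1$ for all $t\le n$. A tie $\hat\eta_t^*=\hxi^*$ means that $\eta_t^*=\psi_t(z^*)$. With probability tending to one there are thus at most $72n^{1/3}$ ties, and \eqref{eq:tie} proves the second claim.
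\end{proof}

\begin{thebibliography}{99}

\bibitem[Acerbi and Tasche(2002)]{AT}
Acerbi, C. and D. Tasche (2002). On the coherence of expected shortfall. \emph{Journal of Banking \& Finance} 26, 1487--1503.

\bibitem[Beutner et~al.(2024)]{BHS}
Beutner, E., A. Heinemann, and S. Smeekes (2024). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554. First circulated in 2018 as arXiv:1808.09125.

\bibitem[Bickel and Freedman(1981)]{BF}
Bickel, P.~J. and D.~A. Freedman (1981). Some asymptotic theory for the bootstrap. \emph{Annals of Statistics} 9, 1196--1217.

\bibitem[Cavaliere et~al.(2018)]{CPR}
Cavaliere, G., R.~S. Pedersen, and A. Rahbek (2018). The fixed volatility bootstrap for a class of ARCH($q$) models. \emph{Journal of Time Series Analysis} 39, 920--941.

\bibitem[Chen(2008)]{Chen}
Chen, S.~X. (2008). Nonparametric estimation of expected shortfall. \emph{Journal of Financial Econometrics} 6, 87--107.

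\bibitem[Christoffersen and Gon\c{c}alves(2005)]{CG}
Christoffersen, P. and S. Gon\c{c}alves (2005). Estimation risk in financial risk management. \emph{Journal of Risk} 7, 1--28.

\bibitem[Francq and Zako\"{\i}an(2015)]{FZ}
Francq, C. and J.-M. Zako\"{\i}an (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.

\bibitem[Gao and Song(2008)]{GS}
Gao, F. and F. Song (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24, 1404--1424.

\bibitem[Heinemann and Telg(2018)]{HT}
Heinemann, A. and S. Telg (2018). A residual bootstrap for conditional Expected Shortfall. arXiv:1811.11557.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

\bibitem[Wei and Zitikis(2022)]{WZ}
Wei, Y. and R. Zitikis (2022). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880.

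\bibitem[Zwingmann and Holzmann(2016)]{ZH}
Zwingmann, T. and H. Holzmann (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.

\end{thebibliography}

\end{document}
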